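# A Short Proof of the Prediction Rate for Two-Step Spline Estimation in Generalized Functional Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Long (2012) states that a two-step spline estimator of the slope function, computed from $n$ curves that are each observed with error at $m$ points, has prediction error $O_p(n^{-2q/(2q+1)}+m^{-2q/(2q+1)})$. We give a short, self-contained proof of this rate from the score equation, the Cauchy–Schwarz inequality and second moment calculations. The statement as printed is false, as two counterexamples show. We repair it by requiring moments of order $4q+2$ instead of $4$, and by limiting the number of basis functions when $n$ is very large relative to $m$. The estimator, tuning parameters, loss and rate are unchanged.

**Keywords:** Generalized functional linear model; Measurement errors; Penalized likelihood; Prediction error

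## 1. Introduction

A curve used to predict a clinical outcome, such as a biomarker profile, is usually recorded at finitely many locations and with noise. In the generalized functional linear model (GFLM), the outcome $y$ given the curve $x$ on $[0,1]$ has density

$$
\exp\{[y\eta-b(\eta)]/a+c(y,a)\},\qquad \eta=\int_0^1x(t)\beta_0(t)\,dt, \tag{1}
$$

where $a>0$ and $b''>0$. The pairs $(x_i,y_i)$, $i=1,\dots,n$, are iid, and the data consist of the $y_i$ and

$$
z_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad j=1,\dots,m_i. \tag{2}
$$

Long (2012), extending Li and Hsing (2007), smooths each curve and then estimates $\beta_0$ by penalized likelihood. Theorem 1 of that paper gives the rate quoted in the abstract, with the intercept set to zero as in (1). Its proof builds an intermediate estimator from a quadratic approximation, bounds three matrix expressions, and compares the two estimators. For the smoothing error, the covariance error and the passage to the population loss, it refers to arguments of Li and Hsing.

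Related rates are known in other settings. Fully observed curves are treated by Cai and Yuan (2012) for the linear model, and by Du and Wang (2014) and Shang and Cheng (2015) for the GFLM. Discretely observed curves in the linear model are treated by Crambes et al. (2009), Kalogridis and Nagy (2023), Sphabmixay (2026) and Yan and Yao (2026). Bounds on the population loss commonly assume that projections of $x$ have bounded kurtosis or are sub-Gaussian, which Long does not. Mourtada and Rosasco (2022) give an elementary analysis without such assumptions, but it needs bounded covariates and the closed form of ridge regression.

Our proof works directly with the estimator. One identity bounds the in-sample error, and one variance calculation transfers that bound to the population. It uses no intermediate estimator, no concentration or entropy bound, and no result from the papers above. It does not establish Long's statement exactly as printed, because that statement is false.

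Section 2 defines the estimator and Section 3 states the corrected theorem. Section 4 gives the counterexamples and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2. Estimation

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. For an integer $q\ge1$, let $\mathcal W$ be the periodic Sobolev space of order $q$, and put

$$
J(f,g)=\langle f^{(q)},g^{(q)}\rangle,\qquad J(f)=J(f,f),\qquad \|f\|_W^2=\|f\|^2+J(f).
$$

If $\phi_1=1,\phi_2,\dots$ is the real Fourier basis in order of frequency, then

$$
\|f\|_W^2=\sum_k w_k\langle f,\phi_k\rangle^2,\qquad w_k=1+(2\pi\lfloor k/2\rfloor)^{2q}\ge k^{2q}.
$$

Let $T_K$ be the span of $\phi_1,\dots,\phi_{2K+1}$, and let $P$ be the orthogonal projection onto it. The two steps are

$$
x_i^*=\arg\min_{g\in T_K}\ \frac1{m_i}\sum_j\{z_{ij}-g(t_{ij})\}^2+\frac{\lambda_i}2J(g), \tag{3}
$$

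$$
\hat\beta^*=\arg\min_{\beta\in\mathcal W}\ \frac1n\sum_i\{b(\langle x_i^*,\beta\rangle)-y_i\langle x_i^*,\beta\rangle\}+\frac\lambda2J(\beta). \tag{4}
$$

The sum in (4) depends only on $P\beta$, and $J(\beta)=J(P\beta)+J(\beta-P\beta)$. Hence $\hat\beta^*\in T_K$.

Put $v_0(x)=b''(\langle x,\beta_0\rangle)$ and $v_i=v_0(x_i)$. We assume throughout that $\beta_0\in\mathcal W$, that $x\in\mathcal W$ almost surely, and that

$$
E\{v_0(x)(1+\|x\|_W^2)\}<\infty,\qquad \operatorname{var}\langle x,1\rangle>0.
$$

These are Long's smoothness and identifiability assumptions, except that we include the weight $v_0$, which adds nothing when $b''$ is bounded. The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of all the $(x_i,y_i)$.

## 3. Operating Characteristics

The loss and its in-sample version are

$$
V(f)=E\{v_0(x)\langle x,f\rangle^2\},\qquad V^*(f)=\frac1n\sum_iv_i\langle x_i^*,f\rangle^2 .
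$$

Let $n,m\to\infty$, with $m_i\asymp m$ and nonrandom tuning parameters

$$
\lambda\asymp n^{-2q/(2q+1)},\qquad \lambda_i\asymp\rho:=m^{-2q/(2q+1)} .
$$

Constants $C$, and those implied by $\asymp$, do not depend on $i,j,n,m,K$. Note that $\rho^2\le 1/m=o(\rho)$.

**Condition 1.** $E\{(v_iz_{ij}^2)^{2q+1}\}\le C$.

**Condition 2.** The minimizer (4) exists, and there is a random $\kappa\ge1$ with $\kappa=O_p(1)$ such that, for every $i$, we have $v_i/\kappa\le b''\le\kappa v_i$ on the smallest interval containing

$$
\eta_i=\langle x_i,\beta_0\rangle,\qquad \eta_i^*=\langle x_i^*,\beta_0\rangle,\qquad \hat\eta_i=\langle x_i^*,\hat\beta^*\rangle .
$$

**Condition 3.** The design is nonrandom, the empirical distribution function $F_i$ of $t_{i1},\dots,t_{im_i}$ satisfies $\sup_{0\le t\le1}|F_i(t)-t|\le C/m$, and $K\ge m^{1/(2q+1)}/C$.

Condition 1 strengthens Long's assumption $E\|x\|^4<\infty$. Condition 2 combines Condition 2 in Long's appendix with the comparability of $v_0(x_i)$ and $v_0(x_i^*)$ used in the proof of Lemma 1 there. It holds with $\kappa=1$ for Gaussian responses. Long specifies neither the design nor $K$, and takes the smoothing rate $\rho$ from Li and Hsing. We derive that rate from Condition 3, which allows equally spaced points.

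**Theorem 1.** *Assume Conditions 1–3 and at least one of*

$$
\text{(i) } K=O(m^{1/(2q+1)}),\qquad\qquad \text{(ii) } n=O(m^{2+1/(2q)}).
$$

*Then*

$$
V(\hat\beta^*-\beta_0)=O_p\big(n^{-2q/(2q+1)}+m^{-2q/(2q+1)}\big).
$$

Case (i) places no restriction on the relative sizes of $n$ and $m$. Case (ii) places no upper bound on $K$.

For accurately reconstructed curves, the same argument needs neither Condition 1 nor Condition 3. Put

$$
Q=\frac1n\sum_iv_i\|x_i^*-x_i\|^2 .
$$

**Corollary 1.** *Let the $x_i^*\in L_2$ in (4) be any functions of the curves and measurement errors such that $Q=O_p(\lambda)$. Assume Condition 2 and $E\{(v_0(x)\|x\|^2)^{p/2}\}<\infty$ for some $p>2$. Then*

$$
V(\hat\beta^*-\beta_0)=O_p\big(n^{-2q/(2q+1)}+n^{2/p-1}\big).
$$

This covers fully observed curves. When $n=O(m)$, it also covers every design for which $Q=O_p(\rho)$. The choice $p=4q+2$ gives Long's rate, whereas $p=4$ gives $n^{-1/2}$.

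Most ingredients of the proof are familiar.

- Lemma 1 is a basic inequality of the kind used in penalized estimation (van de Geer, 2000), combined with an effective dimension bound (Caponnetto and De Vito, 2007).
- Lemma 2 normalizes the covariance error as in Cai and Yuan (2012) and Hsu et al. (2014). It truncates as is usual for one-sided bounds (Oliveira, 2016).
- Lemma 3 uses Koksma's quadrature inequality and a duality argument of Aubin–Nitsche type (Ciarlet, 1978).
- Sphabmixay (2026) also passes through the population loss of the reconstructed curves. Case (i) uses the fact that covariate noise acts as a ridge penalty (Bishop, 1995).

The step that removes the need for a kurtosis assumption or matrix concentration is (A.8). It rests only on the Cauchy–Schwarz inequality and $\sum_k1/w_k<\infty$.

## 4. Counterexamples

In both examples, $y$ given $x$ is $N(\langle x,\beta_0\rangle,1)$ and the measurement errors are $N(0,1)$. Thus $v_0=1$ and Condition 2 holds. The symbols $\xi_1,\xi_2,\dots$ denote independent uniform random signs.

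### 4.1. Fewer Than $4q+2$ Moments

Fix $p$ with $2<p<4q+2$, and let

$$
x=2^{G/p}G^{-1}\phi_G,\qquad \Pr(G=k)=2^{-k},\quad k\ge1 .
$$

Then $E\sup_t|x(t)|^p<\infty$, and the assumptions of Section 2 hold. We claim that for any sequence of estimators $\tilde\beta_n$, even one that is given the $x_i$, some fixed $\beta_0\in\mathcal W$ satisfies

$$
\limsup_n\ \Pr\big\{V(\tilde\beta_n-\beta_0)\ge n^{2/p-1}(\log_2n)^{-2q-4}\big\}\ge1/8. \tag{5}
$$

Draw $\beta_0=\sum_k\xi_kk^{-q-1}\phi_k\in\mathcal W$ independently of the curves and noise, and take $n=2^k$. With probability $(1-1/n)^n\ge1/4$, no subject has $G=k$. On that event the data are independent of $\xi_k$, so $|\langle\tilde\beta_n-\beta_0,\phi_k\rangle|\ge k^{-q-1}$ with conditional probability at least $1/2$.

Since $V(f)\ge n^{2/p-1}k^{-2}\langle f,\phi_k\rangle^2$, the probability in (5), averaged over the signs, is at least $1/8$ for every $k$. The reverse Fatou lemma then gives one sign sequence for which (5) holds.

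Now $2/p-1>-2q/(2q+1)$. Taking $p=4$ and $m=n$ therefore contradicts Theorem 1 and Corollary 1 of Long (2012), for every $q\ge1$. The example also shows that the moment order in our Condition 1 cannot be lowered.

### 4.2. Too Many Basis Functions

Here Conditions 1–3 hold, but (i) and (ii) both fail. Let $\beta_0=1$ and

$$
x=\sum_{j\ge1}\nu_j\xi_j(1+\psi_j),\qquad \nu_j=2^{-qj}/j,\qquad \psi_j(t)=\sqrt2\sin(2\pi2^jt).
$$

Both $\sup_t|x(t)|$ and $J(x)$ are bounded, and $V(f)=\sum_j\nu_j^2\langle f,1+\psi_j\rangle^2$. For large $L$, take $m=2^L$, the grid $\{1/m,2/m,\dots,1\}$, $K=m/4$ and $\lambda_i=2\rho$.

On this grid the Fourier basis of $T_K$ is orthonormal, and $\psi_j$ vanishes for $j>L-2$. Hence $x^*=S(Px+\zeta)$, where $\zeta$ is independent centered noise in $T_K$ with covariance $I/m$, and $S$ divides frequency $k$ by $1+\rho(2\pi k)^{2q}$.

Fix $m$ and let $n\to\infty$. Then (4) is a finite-dimensional least squares problem with vanishing penalty and a positive definite limiting Gram matrix. Therefore $\hat\beta^*\to S^{-1}\gamma$ almost surely, where $\gamma$ minimizes $V(\gamma-1)+\|\gamma\|^2/m$ over $T_K$. Put $\tau=1-\langle\gamma,1\rangle$. Minimizing first over each $\langle\gamma,\psi_j\rangle$, $j\le L-2$, and then over $\tau$ gives

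$$
\langle\gamma,\psi_j\rangle=\tau\frac{m\nu_j^2}{1+m\nu_j^2},\qquad
\frac1\tau=1+\sum_{j\le L-2}\frac{m\nu_j^2}{1+m\nu_j^2}+m\sum_{j>L-2}\nu_j^2\in[1,L].
$$

Let $j$ be the largest index with $m\nu_j^2\ge1$. Then $j\le L/2$ and $\langle\gamma,\psi_j\rangle\ge1/(2L)$, while maximality gives $(2\pi2^j)^{2q}\ge m/L^2$. Keeping only the $j$th term of $V$,

$$
\frac{V(S^{-1}\gamma-\beta_0)}\rho\ \ge\ \frac1{m\rho}\Big(\frac{m\rho}{2L^3}-1\Big)^2\longrightarrow\infty,
$$

because $m\rho=2^{L/(2q+1)}$. If $n=n(m)\ge m$ grows fast enough, then $V(\hat\beta^*-\beta_0)/(\lambda+\rho)\to\infty$ in probability.

## 5. Conclusions

The rate stated by Long (2012) follows from the score equation and a one-sided covariance comparison, once the hypotheses are repaired. The order $4q+2$ of the moment condition on the curves is sharp, and the alternative "(i) or (ii)" cannot be deleted. We do not claim that the exponent in (ii) is best possible, or that the measurement errors need as many moments as the curves. Corollary 1 avoids the latter requirement when $n=O(m)$.

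## Appendix

Put

$$
h=\hat\beta^*-\beta_0,\qquad R=\frac1n\sum_iv_i\langle x_i^*-x_i,\beta_0\rangle^2 .
$$

The smoother (3) is linear, so $x_i^*=x_i+d_i+e_i$, where $x_i+d_i$ is the fit to the noiseless values and $e_i$ is the fit to the errors. We use three lemmas, which are proved after the main results.

**Lemma 1.** *Let the $x_i^*\in L_2$ be any functions of the curves and measurement errors with $Q=o_p(1)$. Under Condition 2,*

$$
V^*(h)+\lambda\|h\|_W^2=O_p(\lambda+R).
$$

**Lemma 2.** *Let $u_1,\dots,u_n$ be independent random elements of $L_2$ with $E\|u_i\|^p\le B$, where $p>2$, and let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $f\in\mathcal W$,*

$$
\frac1n\sum_iE\langle u_i,f\rangle^2\le\frac2n\sum_i\langle u_i,f\rangle^2+(B+8/\delta)\,n^{2/p-1}\|f\|_W^2 .
$$

**Lemma 3.** *Under Condition 3, for large $m$ and all $f\in\mathcal W$:*

*(a) $\|x_i^*\|^2\le Cm_i^{-1}\sum_jz_{ij}^2$.*

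*(b) $\|d_i\|^2\le C\rho J(x_i)$ and $\langle d_i,f\rangle^2\le C\rho^2J(x_i)\|f\|_W^2$.*

*(c) $E\|e_i\|^2\le C\rho$ and $E\langle e_i,f\rangle^2\le C\|f\|^2/m$. In case (i), $E\langle e_i,f\rangle^2\asymp\|Pf\|^2/m$.*

### Proof of Theorem 1

By Lemma 3(b,c), $EQ\le C\rho$ and $ER\le C(\rho^2+1/m)\le C/m$. Lemma 1 gives

$$
V^*(h)+\lambda\|h\|_W^2=O_p(\lambda+1/m). \tag{A.1}
$$

Define the nonrandom quadratic form $U(f)=EV^*(f)$. By Lemma 3(a), Jensen's inequality and Condition 1, Lemma 2 applies to $u_i=v_i^{1/2}x_i^*$ with $p=4q+2$. For this $p$ we have $n^{2/p-1}\asymp\lambda$, so

$$
U(h)=O_p(\lambda+1/m). \tag{A.2}
$$

Since $e_i$ is centered and independent of $x_i$,

$$
U(f)=\frac1n\sum_i\Big[E\{v_i\langle x_i+d_i,f\rangle^2\}+E(v_i)\,E\langle e_i,f\rangle^2\Big]. \tag{A.3}
$$

Together with Lemma 3(b), this gives, for every $f\in\mathcal W$,

$$
V(f)\le2U(f)+C\rho\min\{\|f\|^2,\ \rho\|f\|_W^2\}. \tag{A.4}
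$$

It remains to show that the minimum is $O_p(1)$ at $f=h$. By (A.1), $\|h\|_W^2=O_p\{1+1/(m\lambda)\}$.

In case (ii), $m\lambda\ge\rho/C$, so $\rho\|h\|_W^2=O_p(1)$.

In case (i), (A.2), (A.3) and Lemma 3(c) give $\|Ph\|^2\le CmU(h)=O_p(1+m\lambda)$. Also $\|h-Ph\|\le\|\beta_0\|$, because $\hat\beta^*\in T_K$. Taking the better of the two bounds on $\|h\|^2$,

$$
\|h\|^2=O_p\big(1+\min\{m\lambda,1/(m\lambda)\}\big)=O_p(1).\qquad\square
$$

### Proof of Corollary 1

Since $R\le\|\beta_0\|^2Q$, Lemma 1 gives $V^*(h)=O_p(\lambda)$ and $\|h\|_W=O_p(1)$. Therefore

$$
\frac1n\sum_iv_i\langle x_i,h\rangle^2\le2V^*(h)+2Q\|h\|^2=O_p(\lambda).
$$

Now apply Lemma 2 to $u_i=v_i^{1/2}x_i$. $\square$

### Proofs of Lemmas 1–3

Let $W$ be the self-adjoint operator with $W\phi_k=w_k\phi_k$. For a bounded nonnegative operator $\Gamma$ and $\mu>0$, the operator $H=\Gamma+\mu W$ has compact inverse, and $\|H^{1/2}f\|^2=\langle f,\Gamma f\rangle+\mu\|f\|_W^2$ on $\mathcal W$.

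By the min–max principle, the eigenvalues of $H$, in increasing order, satisfy $\theta_k\ge\mu k^{2q}$. In the corresponding eigenbasis, the $k$th diagonal entry of $\Gamma$ is at most $\min(\theta_k,\|\Gamma\|)$. Hence

$$
\operatorname{tr}(\Gamma H^{-1})\le\sum_k\min\Big(1,\frac{\|\Gamma\|}{\mu k^{2q}}\Big)\le2\Big(\frac{\|\Gamma\|}\mu\Big)^{1/(2q)},
\qquad
\operatorname{tr}(\Gamma H^{-2})\le\sum_k\frac1{\theta_k}\le\frac2\mu. \tag{A.5}
$$

Below, $u\otimes u$ denotes the operator $f\mapsto\langle u,f\rangle u$.

### Proof of Lemma 1

Put

$$
\Gamma=\frac1n\sum_iv_i\,x_i^*\otimes x_i^*,\qquad H=\Gamma+\lambda W,\qquad N^2=\|H^{1/2}h\|^2=V^*(h)+\lambda\|h\|_W^2 .
$$

The law of large numbers and $Q=o_p(1)$ give $\|\Gamma\|=O_p(1)$ and $V^*(1)\to V(1)>0$ in probability. With $\bar h=\langle h,1\rangle$, we have $\|h-\bar h\|^2\le J(h)$, and so $\bar h^2V^*(1)\le2V^*(h)+2\|\Gamma\|J(h)$. Since $\|h\|^2=\bar h^2+\|h-\bar h\|^2$, it follows that

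$$
N^2\le O_p(1)\{V^*(h)+\lambda J(h)\}. \tag{A.6}
$$

Let $s=n^{-1}\sum_i\{y_i-b'(\eta_i)\}x_i^*$. The derivative of the criterion (4) at $\hat\beta^*$ in the direction $h$ vanishes. That is,

$$
\frac1n\sum_i\{b'(\hat\eta_i)-b'(\eta_i^*)\}\langle x_i^*,h\rangle+\lambda J(h)
=\langle s,h\rangle+\frac1n\sum_i\{b'(\eta_i)-b'(\eta_i^*)\}\langle x_i^*,h\rangle-\lambda J(\beta_0,h). \tag{A.7}
$$

Since $\hat\eta_i-\eta_i^*=\langle x_i^*,h\rangle$, Condition 2 shows that the left side is at least $\{V^*(h)+\lambda J(h)\}/\kappa$. By Condition 2 and the Cauchy–Schwarz inequality, the right side is at most

$$
N\big\{\|H^{-1/2}s\|+\kappa R^{1/2}+\lambda^{1/2}J(\beta_0)^{1/2}\big\}.
$$

Thus (A.6) gives $N^2\le O_p(1)\{\|H^{-1/2}s\|^2+R+\lambda\}$.

Given all curves and measurement errors, the residuals $y_i-b'(\eta_i)$ are independent and centered, with variances $av_i$. By (A.5), the conditional mean of $\|H^{-1/2}s\|^2$ is therefore

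$$
\frac an\operatorname{tr}(\Gamma H^{-1})=O_p(n^{-1}\lambda^{-1/(2q)})=O_p(\lambda).
$$

The conditional Markov inequality finishes the proof. $\square$

### Proof of Lemma 2

Put $M=n^{2/p}$ and replace $u_i$ by $u_i1\{\|u_i\|^2\le M\}$. This does not increase the empirical sum, and it lowers the left side by at most $BM^{1-p/2}\|f\|^2=Bn^{2/p-1}\|f\|^2$.

For the truncated vectors, set

$$
\hat\Gamma=\frac1n\sum_iu_i\otimes u_i,\qquad\Gamma=E\hat\Gamma,\qquad\mu=\frac{8M}{n\delta},\qquad H=\Gamma+\mu W,
$$

and let $\Delta=H^{-1/2}(\Gamma-\hat\Gamma)H^{-1/2}$. Independence, the Cauchy–Schwarz inequality and (A.5) bound its Hilbert–Schmidt norm:

$$
E\|\Delta\|_{HS}^2\le\frac1{n^2}\sum_iE\langle u_i,H^{-1}u_i\rangle^2
\le\frac M{n^2}\sum_iE\|H^{-1}u_i\|^2
=\frac Mn\operatorname{tr}(\Gamma H^{-2})\le\frac\delta4. \tag{A.8}
$$

So $\|\Delta\|\le1/2$ with probability at least $1-\delta$. On that event $\Gamma-\hat\Gamma\le H/2$ as quadratic forms on $\mathcal W$, which rearranges to $\Gamma\le2\hat\Gamma+\mu W$. $\square$

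### Proof of Lemma 3

Fix $i$ and drop it from $x_i,x_i^*,d_i,e_i$. Put

$$
(f,g)_m=\int fg\,dF_i,\qquad A(f,g)=(f,g)_m+\frac{\lambda_i}2J(f,g).
$$

Integration by parts and Condition 3 give, for $f,g\in\mathcal W$,

$$
|(f,g)_m-\langle f,g\rangle|\le\frac Cm\int_0^1|(fg)'|\le\frac Cm\|f\|_W\|g\|_W. \tag{A.9}
$$

Since $1/m=o(\rho)$ and $K^{-2q}\le C\rho$, for large $m$ we have

$$
A(f,f)\asymp\|f\|^2+\rho\|f\|_W^2,\qquad\|f-Pf\|^2\le C\rho J(f). \tag{A.10}
$$

The normal equations of (3) are $A(x^*,g)=m_i^{-1}\sum_jz_{ij}g(t_{ij})$ for $g\in T_K$.

(a) Take $g=x^*$. The Cauchy–Schwarz inequality gives $A(x^*,x^*)\le m_i^{-1}\sum_jz_{ij}^2$, and (A.10) applies.

(b) Compare the noiseless criterion at its minimizer $x+d$ with its value at $Px$. By (A.10),

$$
(d,d)_m+\rho J(x+d)\le C\rho J(x).
$$

Hence $A(d,d)\le C\rho J(x)$, so $\|d\|^2\le C\rho J(x)$ and $\|d\|_W^2\le CJ(x)$. The noiseless normal equations give $(d,Pf)_m=-\frac{\lambda_i}2J(x+d,Pf)$. Therefore

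$$
\langle d,f\rangle=\langle d,f-Pf\rangle+\{\langle d,Pf\rangle-(d,Pf)_m\}-\frac{\lambda_i}2J(x+d,Pf).
$$

By (A.9), (A.10) and the bounds just obtained, each of the three terms is at most $C\rho J(x)^{1/2}\|f\|_W$ in absolute value.

(c) Define $g\in T_K$ by $A(g,u)=\langle f,u\rangle$ for all $u\in T_K$. Then $\langle e,f\rangle=A(e,g)=m_i^{-1}\sum_j\epsilon_{ij}g(t_{ij})$, so $E\langle e,f\rangle^2=\sigma^2(g,g)_m/m_i$. By (A.10),

$$
(g,g)_m\le A(g,g)=\max_{0\ne u\in T_K}\frac{\langle f,u\rangle^2}{A(u,u)}\asymp\sum_{k\le2K+1}\frac{\langle f,\phi_k\rangle^2}{1+\rho w_k}.
$$

This gives $E\langle e,f\rangle^2\le C\|f\|^2/m$. Summing over $f=\phi_k$ gives $E\|e\|^2\le Cm^{-1}\rho^{-1/(2q)}=C\rho$.

In case (i), $\rho w_k\le C$ for $k\le2K+1$. The last display then gives $A(g,g)\asymp\|Pf\|^2$. Moreover $\rho\|g\|_W^2\le C\|g\|^2$, so (A.9) and (A.10) give $(g,g)_m\asymp\|g\|^2\asymp A(g,g)$. $\square$

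## References

- Bishop CM. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*. 1995; 7:108–116.
- Cai TT, Yuan M. Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association*. 2012; 107:1201–1216.
- Caponnetto A, De Vito E. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*. 2007; 7:331–368.
- Ciarlet PG. *The Finite Element Method for Elliptic Problems*. Amsterdam: North-Holland; 1978.
- Crambes C, Kneip A, Sarda P. Smoothing splines estimators for functional linear regression. *The Annals of Statistics*. 2009; 37:35–72.
- Du P, Wang X. Penalized likelihood functional regression. *Statistica Sinica*. 2014; 24:1017–1041.
- Hsu D, Kakade SM, Zhang T. Random design analysis of ridge regression. *Foundations of Computational Mathematics*. 2014; 14:569–600.
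- Kalogridis I, Nagy S. Robust functional regression with discretely sampled predictors. 2023; arXiv:2311.13291.
- Li Y, Hsing T. On rates of convergence in functional linear regression. *Journal of Multivariate Analysis*. 2007; 98:1782–1804.
- Long Q. A note on generalized functional linear model and its application. *Journal of Statistical Planning and Inference*. 2012; 142:2599–2606.
- Mourtada J, Rosasco L. An elementary analysis of ridge regression with random design. 2022; arXiv:2203.08564.
- Oliveira RI. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*. 2016; 166:1175–1194.
- Shang Z, Cheng G. Nonparametric inference in generalized functional linear models. *The Annals of Statistics*. 2015; 43:1742–1773.
- Sphabmixay S. Optimal estimation for functional linear regression with noisy discretized data. 2026; arXiv:2609.08671.
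- van de Geer S. *Empirical Processes in M-Estimation*. Cambridge: Cambridge University Press; 2000.
- Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. 2026; arXiv:2608.25468.

*Note on Section 4.1.* The use of random signs with Fatou's lemma is the standard method for individual lower bounds; see Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer; 2002, Chapter 3.
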